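\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Undoing a sequence of quantum measurements\\
with quadratically fewer coherent queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $N$ binary projective measurements can move a state a long way
even if it fails with only a small probability $\varepsilon$. Repeating the
measurements in reverse order repairs the damage. Because the measurements
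need not commute, it is tempting to believe that any equally good repair needs
order $N$ of them. We show that order $\sqrt N$ queries suffice, provided the
measurements can be queried as reflections in superposition over their index.
Up to constant factors, the least worst-case infidelity attainable with $K$
such queries is $\min\{1,\varepsilon+\varepsilon N/(K+1)^2\}$. With
classically chosen indices it is $\min\{1,\varepsilon+\varepsilon N/(K+1)\}$.
Superposed queries also perform the sequence itself, stopped at its $k$th
failure and including the post-measurement states, with error $\delta$ at
cost $\Theta(\min\{N,\sqrt{N(k+\log(1/\delta))}\})$. This reduces the query
cost of sequential decoding quadratically. Finally, the polar-decomposition
unitary of a product of $N\ge12$ projectors, restricted to singular values at
least $\sigma$, costs $\Theta(\sqrt N\,\sigma^{-1}\log(1/\delta))$ superposed
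queries, for $\sigma,\delta\le1/4$.

\medskip\noindent
\textbf{Keywords:} sequential measurement, gentle measurement, sequential
decoding, polar decomposition, quantum query complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver can decode a classical message from a quantum state by testing the
codewords one after another \citep{GLM12,Sen12}. The error analysis of such a
decoder rests on a non-commutative union bound, which is now known in several
strong forms \citep{Gao15,KMW19}. In many applications the receiver also
wants the state back afterwards. For one measurement with a nearly certain
outcome, the gentle measurement lemma provides this \citep{Winter99}. A long
sequence behaves differently: slowly turning projectors can drag a state to
an orthogonal one while hardly ever failing \citep{AV80}. Dragging is excluded
if the failure probabilities \emph{on the initial state} have a small sum
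\citep{Gao15}, and it is excluded on average if the measurements are drawn at
random \citep{BB24}. Otherwise a repair may be needed.

\citet{Wilde13} described two repairs for a successful sequence
$\Pi_1,\ldots,\Pi_N$. One applies the unitary in the polar decomposition of
$\Pi_N\cdots\Pi_1$. Since it was unclear how to implement this unitary
efficiently, he proposed a second one, which is to measure again in reverse
order. The same paper gives a coherent sequential decoder, with one coherent
test for each codeword. Singular value transformation \citep{GSLW19} has since
made the polar unitary accessible, at the price of several passes through the
whole sequence. All of these procedures use order $N$ measurements or more.

Once the measurements are performed coherently, the \emph{index} of the
measurement can be placed in superposition too. For commuting projectors this
is the setting of quantum search. For non-commuting ones it looks less
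promising, since each measurement has to act on the state that its
predecessors leave behind. This suggests three questions:
\begin{enumerate}
\item Can a sequence of non-commuting measurements, with all of its
back-action, be performed with far fewer than $N$ queries?
\item Is the reverse pass the cheapest repair? How well can the state be
restored with a given number of queries?
\item What does the polar unitary cost?
\end{enumerate}
We answer each one up to constant factors, in the query model of
Section~\ref{sec:model} and in the worst case over the projectors and the
dimension:
\begin{enumerate}
\item Any adaptive procedure with at most $N$ binary projective measurements
and at most $k$ failures on each branch can be performed coherently, with
error $\delta$, by $O(\min\{N,\sqrt{N(k+\log(1/\delta))}\})$ queries. For a
fixed sequence stopped at its $k$th failure this is optimal
(Theorem~\ref{thm:tree}).
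\item If the sequence fails with probability at most $\varepsilon\le1/2$, the
least infidelity attainable with $K$ queries has order
$\min\{1,\varepsilon+\varepsilon N/(K+1)^2\}$. So order $\sqrt N$ queries do
as well as the reverse pass. With classically chosen indices, $(K+1)^2$ is
replaced by $K+1$, and a randomly thinned reverse pass is optimal
(Theorem~\ref{thm:undo}).
\item On singular values at least $\sigma$, the polar unitary costs
$\Theta(\sqrt N\,\sigma^{-1}\log(1/\delta))$ queries, for $N\ge12$ and
$\sigma,\delta\le1/4$ (Theorem~\ref{thm:polar}). Singular value
transformation applied directly gives $O(N\sigma^{-1}\log(1/\delta))$.
\end{enumerate}

The closest earlier work is that of \citet{LL16}. They showed that a
\emph{classical} decision tree with $N$ queries and $k$ wrong guesses can be
evaluated with $O(\sqrt{Nk})$ quantum queries (see also \citealp{BT20}), and
that the complexity of computing a function with measured, ``bomb'' queries
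is quadratically related to its ordinary query complexity. For constant
error, their reasoning can be adapted to non-commuting projectors through the
adversary bound for state conversion \citep{LMRSS11,Belovs15}. Our one-query
machine is a transducer in the sense of \citet{BJY24}, and feeding it a
superposition of time slots is their method. The general error bound for that
method decays as $K^{-1/2}$ in norm, which is too slow for any of the three
results above. We obtain the optimal rates by shaping the superposition and
analysing the transfer function of the machine. We recall weighted reuse of a
transducer also appearing in recent work on Hamiltonian simulation, and claim
no priority for that general idea.

Related speedups are known for powers of one reversible Markov chain
\citep{AS19}, for paths of non-degenerate eigenstates \citep{BKS10}, and for
deciding whether some test accepts a given state \citep{BKLLSW19}. These do
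not reproduce the ordered product of arbitrary projectors.

Section~\ref{sec:review} fixes the model and states the results that we use.
Section~\ref{sec:machine} builds the machine. Sections~\ref{sec:perform}
and~\ref{sec:undo} then take up the three questions in turn.

\section{Review}\label{sec:review}

\subsection{Measurements and queries}\label{sec:model}

Let $\Pi_1,\Pi_2,\ldots$ be finitely many orthogonal projectors on a
finite-dimensional Hilbert space $\cH$. Write
\begin{equation}
Q_j=I-\Pi_j,\qquad R_j=\Pi_j-Q_j,\qquad T=\Pi_N\cdots\Pi_1 .
\end{equation}
We call the outcome $\Pi_j$ a \emph{pass} and the outcome $Q_j$ a
\emph{failure}. A \emph{query} is one use of the unitary
\begin{equation}
\proj0\otimes I+\sum_{j\ge1}\proj j\otimes R_j .
\end{equation}
A \emph{classically addressed query} is one use of $R_j$, controlled by a
qubit, where $j$ is chosen classically and may depend on earlier measurement
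results. One query of either kind performs the measurement $\{\Pi_j,Q_j\}$.
Conversely, suppose the measurement is realized by a unitary $U_j$ followed by
reading a probe qubit, as in the Naimark extensions of \citet{Wilde13}. Then
$R_j$ is $U_j$, followed by a phase flip of the probe, followed by
$U_j^\dagger$.

An algorithm interleaves queries with operations that depend neither on the
projectors nor on the input state. In our algorithms these operations act on
ancillas alone. Our lower bounds allow them to act on $\cH$ and to depend on
its dimension. A unitary algorithm \emph{implements} an isometry $A$ with
error $\delta$ if it maps every unit vector $\phi$ in the domain of $A$ to
within distance $\delta$ of $A\phi$, where the work ancillas are in a fixed
state in both vectors. All implied constants are absolute, and logarithms are
natural.

\subsection{Union bound and singular vector transformation}

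\begin{theorem}[\citealp{Gao15}]\label{thm:gao}
For every state $\rho$,
$1-\Tr\{T\rho T^\dagger\}\le4\sum_{j=1}^N\Tr\{Q_j\rho\}$.
\end{theorem}

\begin{theorem}[\citealp{GSLW19}]\label{thm:svt}
Let $W$ be a unitary, $P$ a projector, and
$PWP=\sum_i\varsigma_i|u_i\rangle\langle v_i|$ a singular value
decomposition. For $0<\sigma,\eta\le1/4$ there is a product of
$O(\sigma^{-1}\log(1/\eta))$ factors $W$ or $W^\dagger$, interleaved with
phase shifts $e^{i\varphi(2P-I)}$, that maps every unit vector
$\sum_{\varsigma_i\ge\sigma}c_iu_i$ to within $\eta$ of
$\sum_{\varsigma_i\ge\sigma}c_iv_i$. The order of the factors and the angles
depend only on $\sigma$ and $\eta$.
\end{theorem}

We also use the identity behind oblivious amplitude amplification
\citep{BCCKS15}. If $U$ is unitary, $P,P'$ are projectors and $X=P'UP$, then
\begin{equation}\label{eq:oaa}
-P'\,U(2P-I)U^\dagger(2P'-I)U\,P=3X-4XX^\dagger X .
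\end{equation}

\subsection{Query lower bounds}\label{sec:lb}

Suppose that the entries of the query are affine functions of some hidden
bits, and that the input state does not depend on them. After $K$ queries,
amplitudes are polynomials of degree at most $K$ in the bits, and entries of
the density matrix have degree at most $2K$. This is the polynomial method of
\citet{BBCMW01}.

\begin{theorem}[\citealp{BBCMW01,BCWZ99}]\label{thm:classical}
Deciding with error probability $1/3$ whether at least $l$ of $N$ bits equal
one takes $\Omega(\sqrt{l(N-l+1)})$ quantum queries. For
$2^{-N}\le\eta\le1/3$, computing the OR of $N$ bits with error probability
$\eta$ takes $\Omega(\sqrt{N\log(1/\eta)})$ quantum queries.
\end{theorem}

\section{Sharing one query among many reflections}\label{sec:machine}

A \emph{network} acts on a finite direct sum of copies of $\cH$, which we call
\emph{modes}. The label of the mode is held in an ancilla. The network is a
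finite product of two kinds of operation: a \emph{mixing}, which is a fixed
unitary on the label, and a reflection $R_j$ applied to a single mode.

Fix $0<\gamma\le1$, and put
\begin{equation}
r=\frac{1-\gamma}{1+\gamma},\qquad\tau=\sqrt{1-r^2}.
\end{equation}
The \emph{machine} of a network acts on a larger direct sum. It has
\emph{slots} $t=0,1,2,\ldots$, each a copy of the space of the network. It
also has one extra mode, a \emph{cavity}, for each occurrence of a reflection
in the network. Round $t$ of the machine has two steps:
\begin{enumerate}
\item Run the network on slot $t$, but replace each reflection by the mixing
\begin{equation}\label{eq:bs}
(x,y)\mapsto(rx+\tau y,\ \tau x-ry),
\end{equation}
where $x$ is the mode that was to be reflected and $y$ is the corresponding
cavity.
\item Apply to every cavity its own reflection.
\end{enumerate}
The first step makes no query. The second makes exactly one, however many
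cavities there are.

\begin{lemma}\label{lem:transfer}
Suppose that the cavities start empty, and that slot $t$ holds $x_t$ before
its round and $x'_t$ after it. Then $\sum_tx'_tz^t=F(z)\sum_tx_tz^t$ as power
series, where $F(z)$ is the network with each $R_j$ replaced by
\begin{equation}\label{eq:deformed}
R_j(z)=(r+zR_j)(I+rzR_j)^{-1}
=\frac{1-\gamma s}{1+\gamma s}\,\Pi_j+\frac{s-\gamma}{s+\gamma}\,Q_j,
\qquad s=\frac{1-z}{1+z}.
\end{equation}
The rational function $F$ has no poles other than $\pm1/r$, and $F(1)$ is the
original network.
\end{lemma}

\begin{proof}
Consider one cavity. Let $x(z)$ and $y(z)$ be the generating functions, over
the rounds, of the two inputs to \eqref{eq:bs}. Then $y=zR_j(\tau x-ry)$, so
the outgoing signal is
\[
rx+\tau y=\big(r+\tau^2zR_j(I+rzR_j)^{-1}\big)x=R_j(z)x .
\]
Composing these relations along the network proves the first claim. The
others follow by setting $R_j=\pm1$.
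\end{proof}

The machine thus has access to the first Taylor coefficients of $F$, whereas
we want $F(1)$. The next lemma recovers this value by Euler summation.

\begin{lemma}\label{lem:extract}
Let $A$ be the restriction of a network to a given set of input modes.
Suppose that, for all choices of projectors, the same restriction of $F(z)$
has norm at most $\Gamma$ whenever $\re s\ge-\gamma/4$. Then for
$0<\delta\le1/4$, the isometry $A$ can be implemented with error $\delta$ by
$O(\gamma^{-1}\log(\Gamma/\delta))$ queries.
\end{lemma}

\begin{proof}
Write $F(z)=\sum_lF_lz^l$ for the restriction, and let $\kappa=\gamma/4$. For
an integer $L\ge1$, let $Y$ be binomial with parameters $(L,1/2)$, and let $Z$
be independent of $Y$ and uniform on $\{0,\ldots,L-1\}$.

Place the input in the uniform superposition of slots $0,\ldots,L-1$, and run
$2L$ rounds. Let $\ket b$ be the unit vector with amplitude
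$b_t=\Pr\{Y+L-1\ge t\}/(2\sqrt L)$ on each slot $t<2L$, and with its remaining
weight on one unused slot. It exists because $\sum_tb_t^2\le1/2$. By
Lemma~\ref{lem:transfer}, the component of the output along $\ket b$ is given
by the operator
\begin{equation}
X=\sum_lF_l\sum_{t=0}^{L-1}\frac{b_{t+l}}{\sqrt L}
=\frac12\,\E\sum_{l\le Y+Z}F_l ,
\end{equation}
where $b_t=0$ for $t\ge2L$ in the sum.

The half-plane $\re s\ge-\kappa$ corresponds to the disc with diameter
$[-1,(1+\kappa)/(1-\kappa)]$. Its closure contains no pole of $F$, and its
boundary $C$ encloses $0$ and $1$. Cauchy's formula gives
\begin{equation}
A-2X=\frac1{2\pi i}\oint_CF(z)\,\frac{\E\,z^{-Y-Z-1}}{z-1}\,dz .
\end{equation}
On $C$ we have $|z|\ge1$ and $\re s=-\kappa$, so that
\[
|\E\,z^{-Y}|=|1-s|^{-L}\le(1+\kappa)^{-L},\qquad
|\E\,z^{-Z-1}|=\frac{|1-z^{-L}|}{L|z-1|}\le\frac2{L|z-1|}.
\]
The circle $C$ has radius $1/(1-\kappa)$, and its centre is at distance
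$(1-2\kappa)/(1-\kappa)$ from $1$. The Poisson integral therefore gives
$(2\pi)^{-1}\oint_C|z-1|^{-2}|dz|=1/(4\kappa)$. Hence
\begin{equation}
\|A-2X\|\le\eta:=\frac{\Gamma(1+\kappa)^{-L}}{2\kappa L}.
\end{equation}

Now apply \eqref{eq:oaa}, which uses the circuit three times. Since $A$ is an
isometry, $3X-4XX^\dagger X$ equals $A$ when $X=A/2$. It is therefore within
$O(\eta)$ of $A$. The full output is a unit vector whose overlap with the
ideal output is $1-O(\eta)$, so it lies within $O(\sqrt\eta)$ of the ideal
output. As $\Gamma\ge1$, some $L=O(\gamma^{-1}\log(\Gamma/\delta))$ makes this
distance at most $\delta$. The number of queries is $6L$.
\end{proof}

A measurement enters a network as a \emph{test} on two modes:
\begin{equation}\label{eq:test}
(x,y)\mapsto(\Pi_jx+Q_jy,\ Q_jx+\Pi_jy).
\end{equation}
A test is its own inverse. Up to a mixing and its inverse, it is the
reflection $R_j$ applied to the combination $(x-y)/\sqrt2$.

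\begin{lemma}\label{lem:test}
Let $\re s\ge-\gamma/4$. A test with $R_j$ replaced by $R_j(z)$ maps $(x,y)$
to $(x-u,y+u)$, where
\begin{equation}\label{eq:energy}
\|x-u\|^2+\tfrac12\|u\|^2\le\|x\|^2+\gamma^2\|x-y\|^2+2\|y\|\,\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
We have $u=\frac12(I-R_j(z))(x-y)=(\mu\Pi_j+\nu Q_j)(x-y)$, with
$\mu=\gamma s/(1+\gamma s)$ and $\nu=\gamma/(s+\gamma)$. These numbers satisfy
\[
\re\mu-|\mu|^2=\frac{\gamma\re s}{|1+\gamma s|^2}\ge-\frac{\gamma^2}2,
\qquad
\re\nu=\Big(1+\frac{\re s}\gamma\Big)|\nu|^2\ge\frac34|\nu|^2 .
\]
Thus $\re\langle x-y,u\rangle\ge\frac34\|u\|^2-\frac12\gamma^2\|x-y\|^2$.
Insert this into
$\|x-u\|^2=\|x\|^2+\|u\|^2-2\re\langle x-y,u\rangle-2\re\langle y,u\rangle$.
\end{proof}

\section{Sequential measurements with few queries}\label{sec:perform}

A \emph{measurement tree} is a finite binary tree in which each internal node
names a projector and has a pass child and a fail child. For a leaf $\lambda$,
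let $M_\lambda$ be the product of the operators $\Pi_j$ or $Q_j$ met on the
way from the root to $\lambda$, applied in that order. Performing the tree
coherently means implementing the isometry
\begin{equation}
S\psi=\sum_\lambda\ket\lambda\otimes M_\lambda\psi .
\end{equation}
This reproduces the outcome probabilities and all the post-measurement
states. Nothing is assumed about $\psi$.

\begin{theorem}\label{thm:tree}
Let $1\le k\le N$ and $0<\delta\le1/4$. Suppose that every branch of a
measurement tree has at most $N$ measurements and at most $k$ failures. Then
$S$ can be implemented with error $\delta$ by
\begin{equation}
O\Big(\min\Big\{N,\sqrt{N\big(k+\log(1/\delta)\big)}\Big\}\Big)
\end{equation}
queries. This is optimal up to a constant factor for the tree that measures
$\Pi_1,\ldots,\Pi_N$ in order and stops at the $k$th failure.
\end{theorem}

\begin{proof}
Turn the tree into a network as follows. The root receives the input mode.
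Each internal node applies its test to the mode that it receives and to a
fresh, empty mode. It hands the first to its pass child and the second to its
fail child. At the end the modes correspond to the leaves, and the network
restricted to the input mode is $S$.

Let $\ell=k+\log(1/\delta)$. All tests at one depth can share a query, so $N$
queries implement $S$ exactly. We may therefore assume $\ell\le N$, and we
choose $\gamma=\sqrt{\ell/N}$. For $y=0$, inequality \eqref{eq:energy} reads
\[
\|x-u\|^2+\tfrac12\|u\|^2\le(1+\gamma^2)\|x\|^2 .
\]
Let leaf $\lambda$ have depth $n_\lambda$ and $k_\lambda$ failures, and let
$\phi_\lambda$ be its component of $F(z)\psi$. Induction along the tree gives
\[
\sum_\lambda2^{-k_\lambda}(1+\gamma^2)^{-n_\lambda}\|\phi_\lambda\|^2
\le\|\psi\|^2
\]
for $\re s\ge-\gamma/4$. So Lemma~\ref{lem:extract} applies with
$\Gamma^2=2^ke^{N\gamma^2}\le e^{2\ell}$. It uses
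$O(\ell/\gamma)=O(\sqrt{N\ell})$ queries.

For the lower bound take $\cH=\mathbb C$, so that $Q_1,\ldots,Q_N$ are bits.
The leaf determines their OR, and also whether at least $\lceil k/2\rceil$ of
them equal one. Measuring the output gives the wrong leaf with probability at
most $\delta^2$. Theorem~\ref{thm:classical} completes the proof.
\end{proof}

\begin{corollary}\label{cor:decode}
Let $\rho_1,\ldots,\rho_M$ be the channel outputs of a code, and let
$0\le A_j\le I$ be a test for codeword $j$. Suppose that we can query Naimark
extensions of these tests on one common probe qubit. For $0<\delta\le1/4$
there is a decoder with $O(\sqrt{M\log(1/\delta)})$ queries whose error
probability on message $m$ is at most
\begin{equation}
4\Tr\{(I-A_m)\rho_m\}+4\sum_{j<m}\Tr\{A_j\rho_m\}+\delta .
\end{equation}
\end{corollary}

\begin{proof}
Let $Q_j$ be the projector that extends $A_j$, so that
$\Tr\{Q_j(\rho\otimes\proj0)\}=\Tr\{A_j\rho\}$ for all $\rho$. The sequential
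decoder announces the first $j$ with outcome $Q_j$. Bound its error by applying
Theorem~\ref{thm:gao} to $\Pi_1,\ldots,\Pi_{m-1},Q_m$ and the state
$\rho_m\otimes\proj0$. Theorem~\ref{thm:tree} with $k=1$ reproduces each
outcome probability to within $\delta$.
\end{proof}

\begin{remark}
Any other union bound can replace Theorem~\ref{thm:gao} here. In particular,
the one-shot rates for classical-quantum channels of \citet{Wilde13} and
\citet{KMW19} are attained at this query cost, with $\delta$ added to the
error probability.
\end{remark}

\begin{remark}
A saving in queries is a saving in time when a short circuit generates the
$j$th test from $j$, for instance by computing the $j$th codeword. For an
unstructured list of circuits, one superposed query may cost as much as the
whole list.
\end{remark}

\subsection{The work between queries}

As described, one round of the machine for a sequence of length $N$ contains
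order $N$ mixings. These can be merged. The next proposition also covers the
repair constructed in Section~\ref{sec:undo}.

\begin{proposition}\label{prop:gates}
Let $N\ge2$. The algorithm of Theorem~\ref{thm:tree} for the sequence
$\Pi_1,\ldots,\Pi_N$ stopped at its first failure, and the algorithm of
Lemma~\ref{lem:repair} for $N$ a power of two, need only $O(\log N)$ ancilla
qubits. On average they use $O(\log^2N)$ arbitrary one- and two-qubit gates
per query.
\end{proposition}

\begin{proof}
In the first case, pad with identity projectors until $N$ is a power of two.
Label the modes by two registers. The first holds a slot number or the symbol
``cavity''. The second holds a position $1,\ldots,N$ or the symbol ``signal''.
There are $O(N)$ slots, so both registers have $O(\log N)$ qubits.

In both algorithms the first step of a round is a \emph{chain}. This means
that one unitary $G$ is applied, for each position in turn, to the signal mode
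and to at most two modes at that position. By the cosine--sine decomposition,
$G=G_1G_0G_2$, where $G_1$ and $G_2$ act only on the modes at the position,
and $G_0$ acts only on the signal and one of these modes. The factors
$G_1,G_2$ at one position commute with all factors at other positions. We can
therefore apply all the $G_2$ together at the start, and all the $G_1$ together
at the end.

What remains is a chain with one mode at each position. Pairing neighbours
turns it into a chain of length $N/2$ with two modes at each position, and we
repeat the argument. At the $l$th repetition, each simultaneous operation is a
single gate on the $l$th bit of the position, with controls that select the
surviving modes by their lower bits. A round thus consists of $O(\log N)$
controlled two-level gates, each of which costs $O(\log N)$ elementary gates.

Preparing a superposition of $O(L)$ slots costs $O(L)$ gates, and this is done
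a bounded number of times. The reflections in \eqref{eq:oaa} cost
$O(L+\log N)$ gates. If the exact $N$-query implementation is used instead,
each test costs $O(\log N)$ gates.
\end{proof}

\section{Undoing sequential measurements}\label{sec:undo}

Let $\psi$ be a unit vector on which the sequence $\Pi_1,\ldots,\Pi_N$ fails
with probability $1-\|T\psi\|^2\le\varepsilon$. A \emph{repair} is an
algorithm that receives $T\psi/\|T\psi\|$ and returns a density operator
$\omega$ on $\cH$. Its infidelity is $1-\langle\psi|\omega|\psi\rangle$. Let
$\Delta_{\rm q}(N,\varepsilon,K)$ be the infimum, over repairs with at most $K$
queries, of the worst infidelity over all dimensions, projectors and such
vectors $\psi$. Define $\Delta_{\rm c}$ in the same way for classically
addressed queries. Our repairs touch $\cH$ only through queries, so they also
restore mixed states together with their purifying systems.

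\begin{theorem}\label{thm:undo}
For all $N\ge1$, $K\ge0$ and $0<\varepsilon\le1/2$,
\begin{align}
\Delta_{\rm q}(N,\varepsilon,K)
&=\Theta\Big(\min\Big\{1,\ \varepsilon+\frac{\varepsilon N}{(K+1)^2}\Big\}\Big),\\
\Delta_{\rm c}(N,\varepsilon,K)
&=\Theta\Big(\min\Big\{1,\ \varepsilon+\frac{\varepsilon N}{K+1}\Big\}\Big).
\end{align}
\end{theorem}

Write $\psi_0=\psi$, $\psi_j=\Pi_j\psi_{j-1}$ and $d_j=\psi_{j-1}-\psi_j$. Then
\begin{equation}\label{eq:path}
R_j\psi_j=\psi_j,\qquad R_jd_j=-d_j,\qquad
\sum_{j=1}^N\|d_j\|^2\le\varepsilon,\qquad
\|\psi_j-\psi\|\le\sqrt{\varepsilon N}.
\end{equation}
In particular, doing nothing has infidelity at most $\varepsilon N$.

Simulating the reverse pass by Theorem~\ref{thm:tree} would lose a factor
$\sqrt{\log(1/\varepsilon)}$ in the number of queries, and would say nothing
about $K\ll\sqrt N$. We instead send one smooth pulse through the machine.

\begin{lemma}\label{lem:repair}
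For each integer $1\le L\le\sqrt N$ there is a unitary algorithm $U$ with $3L$
queries, depending only on $N$ and $L$, such that for all projectors and all
unit vectors $\psi$ with $1-\|T\psi\|^2\le\varepsilon$,
\begin{equation}
\big\|U(\ket0\otimes T\psi)-\ket0\otimes\psi\big\|
\le\frac{21\sqrt{\varepsilon N}}L .
\end{equation}
\end{lemma}

\begin{proof}
Use the machine of the one-mode network that applies $R_N,\ldots,R_1$ in this
order, with $\gamma=L/(24N)$. Then $\tau^2\ge3\gamma=L/(8N)$ and
$1-r\le2\gamma\le1/(12L)$.

For a power series, let $\|\cdot\|_2$ be the Euclidean norm of its
coefficients. Put
\[
u(z)=1+z+\cdots+z^{L-1},\qquad
\tilde a(z)=\Big(\frac{1+z}2\Big)^Lu(z)^2,\qquad
a(z)=\sum_ta_tz^t=\frac{\tilde a(z)}{\|\tilde a\|_2}.
\]
The polynomial $\tilde a$ has fewer than $3L$ coefficients, and they sum to
$L^2$. So $\|\tilde a\|_2^2\ge L^3/3$. Also
$\|(1-z)\tilde a\|_2\le\|(1-z^L)u\|_2=\sqrt{2L}$. Hence
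\begin{equation}\label{eq:smooth}
\|(1-rz)a\|_2\le\sqrt6/L+(1-r)\le3/L .
\end{equation}
The algorithm places the input in slot $t$ with amplitude $a_t$, and runs
rounds $0,\ldots,3L-1$.

\emph{The machine with trivial reflections.}
First let every $R_j$ be the identity, and imagine the machine running
forever. Let $x_{t,j}$ be the scalar amplitude that arrives at cavity $j$ in
round $t$, and $x_{t,j-1}$ the amplitude that leaves it. Let $y_{t,j}$ be the
amplitude in that cavity before round $t$. Thus $x_{t,N}=a_t$, $y_{0,j}=0$, and
\[
x_{t,j-1}=rx_{t,j}+\tau y_{t,j},\qquad y_{t+1,j}=\tau x_{t,j}-ry_{t,j}.
\]
By Lemma~\ref{lem:transfer}, $\sum_tx_{t,j}z^t=a(z)f(z)^{N-j}$, where
$f=(1-\gamma s)/(1+\gamma s)$ has modulus one on the unit circle. With
$x_{-1,j}=0$, Parseval's identity and \eqref{eq:smooth} give
\begin{equation}\label{eq:diff}
\sum_{t\ge0}|x_{t,j}-rx_{t-1,j}|^2\le9/L^2\qquad\text{for every }j .
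\end{equation}

Let $\xi$ be the ancilla state after $3L$ rounds, and let $\vartheta$ be the
norm of its part in the cavities. Conservation of norm gives
$\vartheta^2=\sum_{t\ge3L}|x_{t,0}|^2$. Since $a_{3L}=0$, it also gives
$|x_{3L,j}|\le\vartheta$ for every $j$. We claim that
\begin{equation}\label{eq:tail}
\vartheta\le\sqrt3\cdot2^{-L}.
\end{equation}
Let $\Phi(\zeta)=((1-\zeta)/(1+\zeta))^N$, so that $f^N=\Phi(\gamma s)$, and
let $h=8\gamma\le1/3$. On $\re\zeta\ge-h$ we have
$|\Phi|\le((1+h)/(1-h))^N\le e^{3hN}=e^L$. Let $\Phi_L$ be the Taylor
polynomial of $\Phi$ at zero of degree $L-1$. For imaginary $\zeta$, Cauchy's
estimate for the $L$th derivative gives
$|\Phi(\zeta)-\Phi_L(\zeta)|\le(e|\zeta|/h)^L$. On the unit circle $s$ is
imaginary, and $(1+z)/2=1/(1+s)$. There we obtain
\[
\Big|\Big(\frac{1+z}2\Big)^L\big(\Phi(\gamma s)-\Phi_L(\gamma s)\big)\Big|
\le(e/8)^L\le2^{-L}.
\]
The function $((1+z)/2)^L\Phi_L(\gamma s)$ is a polynomial in $z$ of degree at
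most $L$. So $af^N$ is within $2^{-L}\|u^2\|_2/\|\tilde a\|_2$, in
$\|\cdot\|_2$, of a polynomial of degree less than $3L$. Since
$\|u^2\|_2\le L^{3/2}$, this proves \eqref{eq:tail}.

\emph{The machine with the true reflections.}
Define a comparison vector $\Psi_t$ by the contents of its modes. Each slot
$t'<t$ holds $x_{t',0}\psi$, each slot $t'\ge t$ holds $a_{t'}\psi_N$, and
cavity $j$ holds
\[
y_{t,j}\psi_j+\tau^{-1}x_{t,j-1}d_j .
\]
Apply round $t$ to $\Psi_t$. If the signal arrives at cavity $j$ as
$x_{t,j}\psi_j$, which is so for $j=N$, then it leaves as
\[
(rx_{t,j}+\tau y_{t,j})\psi_j+x_{t,j-1}d_j=x_{t,j-1}\psi_{j-1}.
\]
The signal therefore retraces $\psi_N,\ldots,\psi_0$ exactly. By
\eqref{eq:path}, cavity $j$ holds
$y_{t+1,j}\psi_j+r\tau^{-1}x_{t,j-1}d_j$ after the query. So the result is at
distance $e_{t+1}$ from $\Psi_{t+1}$, where
\[
e_t^2=\tau^{-2}\sum_j|x_{t,j-1}-rx_{t-1,j-1}|^2\,\|d_j\|^2 .
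\]
The true initial vector has empty cavities, and is at distance $e_0$ from
$\Psi_0$. Each round is unitary. By \eqref{eq:diff}, the distance of the true
output from $\Psi_{3L}$ is therefore at most
\[
\sum_{t=0}^{3L}e_t\le\sqrt{4L}\cdot\frac{3\sqrt\varepsilon}{\tau L}
\le\frac{17\sqrt{\varepsilon N}}L .
\]
The vectors $\Psi_{3L}$ and $\xi\otimes\psi$ differ only in the cavities. By
\eqref{eq:path} and \eqref{eq:tail},
\[
\|\Psi_{3L}-\xi\otimes\psi\|
\le\vartheta\sqrt{\varepsilon N}+\vartheta\tau^{-1}\sqrt\varepsilon
\le\frac{4\sqrt{\varepsilon N}}L .
\]
Finally, return $\xi$ to $\ket0$ by running the algorithm backwards with the
queries omitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undo}]
\emph{Upper bound on $\Delta_{\rm q}$.}
If $K<3$, do nothing. Otherwise use Lemma~\ref{lem:repair} with
$L=\min\{\lfloor K/3\rfloor,\lfloor\sqrt N\rfloor\}$. The infidelity is at most
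the squared distance from $\ket0\otimes\psi$ to the line through the output,
which is $O(\varepsilon N/L^2)$.

\emph{Upper bound on $\Delta_{\rm c}$.}
We may assume $1\le K\le N$. Select each index independently with probability
$p=K/(2N)$, and perform the selected measurements in reverse order. On the
branch where they all pass, the unnormalized state evolves from
$\phi_N=\psi_N$ by $\phi_{j-1}=\Pi_j\phi_j$ if $j$ is selected, and by
$\phi_{j-1}=\phi_j$ otherwise. Put $g_j=\phi_j-\psi_j$. Then $g_{j-1}$ equals
$\Pi_jg_j-d_j$ or $g_j-d_j$, respectively. Averaging over this choice gives
\begin{align*}
\E\|g_{j-1}\|^2
&=\E\big[\|g_j\|^2-p\|Q_jg_j\|^2-2(1-p)\re\langle Q_jg_j,d_j\rangle\big]
+\|d_j\|^2\\
&\le\E\|g_j\|^2-\frac p2\,\E\|Q_jg_j\|^2+\frac3p\|d_j\|^2 .
\end{align*}
Since $Q_jg_j=Q_j\phi_j$, the sum $\beta=p\sum_j\E\|Q_jg_j\|^2$ equals
$\|\psi_N\|^2-\E\|\phi_0\|^2$. Summing over $j$ gives
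$\E\|g_0\|^2+\beta/2\le3\varepsilon/p$. The infidelity is at most
\[
1-|\langle\psi,\phi_0\rangle|^2\le2-2\re\langle\psi,\phi_0\rangle
=1-\|\phi_0\|^2+\|g_0\|^2,
\]
and the expectation of this is at most $\varepsilon+6\varepsilon/p$. To respect
the budget, do nothing whenever more than $K$ indices are selected. By
Chebyshev's inequality this has probability at most $2/K$. The total
infidelity is at most $16\varepsilon N/K$.

\emph{The lower bound $\varepsilon$.}
For $0\le\theta^2\le1/2$, let
$\psi_\pm=\sqrt{1-\theta^2}\,\ket0\pm\theta\ket1$. Every positive operator
$\omega$ satisfies
\begin{equation}\label{eq:two}
\frac12\sum_\pm\big(\Tr\omega-\langle\psi_\pm|\omega|\psi_\pm\rangle\big)
\ge\theta^2\Tr\omega .
\end{equation}
Take $\theta^2=\varepsilon$ and $\Pi_1=\proj0$, and let the other projectors be
the identity. The repair receives $\ket0$ for both signs, so its infidelity is
at least $\varepsilon$ for one of them. Now put $m=2K+1$. If $N<2m$, this
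already proves both lower bounds, so assume $N\ge2m$.

\emph{Lower bound on $\Delta_{\rm q}$.}
Work in $\mathbb C^3$, and let
$v(\varphi)=\cos\varphi\,\ket1+\sin\varphi\,\ket2$. For an even number $n$ and
a bit $w$, a \emph{block} consists of the $n$ projectors
\begin{equation}\label{eq:block}
\proj0+\proj{v(\varphi_l)},\qquad
\varphi_l=\begin{cases}\pi l/n,&w=1,\\ \pi\min\{l,n-l\}/n,&w=0,\end{cases}
\qquad l=1,\ldots,n .
\end{equation}
The block fixes $\ket0$ and multiplies $\ket1$ by $(-1)^w\cos^n(\pi/n)$.

Take $m$ blocks of length $n=2\lfloor N/(2m)\rfloor\ge N/(2m)$, with bits
$w_1,\ldots,w_m$, and pad with identities. Let the initial state be $\psi_+$ or
$\psi_-$ according as $\sum_iw_i$ is even or odd, where
$\theta^2=\min\{1/2,\varepsilon n/(\pi^2m)\}$. The failure probability is
\[
\theta^2\big(1-\cos^{2nm}(\pi/n)\big)\le\theta^2\pi^2m/n\le\varepsilon .
\]
The state received by the repair does not depend on the bits. Its output is
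therefore a polynomial in the bits of degree at most $2K<m$. Such a polynomial
has the same average over even strings as over odd strings. By
\eqref{eq:two}, the average infidelity is at least $\theta^2$, which is at
least $\min\{1/2,\varepsilon N/(2\pi^2m^2)\}$.

\emph{Lower bound on $\Delta_{\rm c}$.}
Take $m$ disjoint intervals of indices, each of length
$n=\lfloor N/m\rfloor$, and let $\alpha^2=\min\{1/2,\varepsilon n\}$. Choose an
interval and a sign uniformly at random. Start from
$\cos\alpha\,\ket0\pm\sin\alpha\,\ket1$. In the chosen interval, project onto
the lines at angles $\pm\alpha(1-l/n)$ from $\ket0$, for $l=1,\ldots,n$. Let all
other projectors be the identity. The failure probability is at most
$\alpha^2/n\le\varepsilon$, and the repair receives $\ket0$.

Run the repair on $\ket0$ with every projector equal to the identity. Let
$\omega_i$ be its subnormalized output on the event that it never addresses
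interval $i$. The average of $\Tr\omega_i$ over $i$ is at least $1-K/m>1/2$. If
$i$ is the chosen interval, the true run has the same output $\omega_i$ on
that event, for either sign. By \eqref{eq:two}, the average infidelity is at
least $\frac12\sin^2\alpha$, which is $\Omega(\min\{1,\varepsilon N/m\})$.
\end{proof}

\begin{remark}
For $\varepsilon\le1/N$, infidelity $O(\varepsilon)$ requires $\Omega(N)$
classically addressed queries as $N\to\infty$. In this sense the reverse pass
of \citet{Wilde13} is optimal, up to a constant factor, until the index is put
in superposition.
\end{remark}

\subsection{The polar unitary}

Let $T=\sum_i\varsigma_i|u_i\rangle\langle v_i|$ be a singular value
decomposition. The unitary $V=\sum_i|v_i\rangle\langle u_i|$ satisfies
$VT=\sqrt{T^\dagger T}$, and is the first of the two repairs in
Section~\ref{sec:intro}. Let $V_\sigma$ be its restriction to the span of the
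$u_i$ with $\varsigma_i\ge\sigma$.

\begin{theorem}\label{thm:polar}
Let $N\ge12$ and $0<\sigma,\delta\le1/4$. The number of queries needed to
implement $V_\sigma$ with error $\delta$, for all projectors in all finite
dimensions, is
\begin{equation}
\Theta\Big(\frac{\sqrt N}\sigma\log\frac1\delta\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $W$ be the network on modes $0,1,\ldots,N$ that applies the $j$th test to
modes $0$ and $j$, for $j=1,\ldots,N$. Its block from mode $0$ to mode $0$ is
$T$. The network $W^\dagger$ consists of the same tests in reverse order.

Take $\gamma=N^{-1/2}$ and $\re s\ge-\gamma/4$, and replace each $R_j$ in $W$ by
$R_j(z)$. Let $x_j$ be the content of mode $0$ after $j$ tests, and let mode
$j$ change from $y_j$ to $y_j+u_j$. Using
$2\|y\|\|u\|\le\frac14\|u\|^2+4\|y\|^2$ in \eqref{eq:energy}, we get
\[
\|x_j\|^2+\tfrac14\|u_j\|^2\le(1+2/N)\|x_{j-1}\|^2+6\|y_j\|^2 .
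\]
Iterating gives
$\|x_N\|^2+\frac14\sum_j\|u_j\|^2\le e^2(\|x_0\|^2+6\sum_j\|y_j\|^2)$. Since
$\|y_j+u_j\|^2\le2\|y_j\|^2+2\|u_j\|^2$, the modified $W$ has norm at most
$\sqrt{48e^2+2}<20$. The same holds for $W^\dagger$.

Theorem~\ref{thm:svt} gives a network that implements $V_\sigma$ on mode $0$
with error $\delta/2$. It consists of mixings and of
$\ell=O(\sigma^{-1}\log(1/\delta))$ copies of $W$ and $W^\dagger$. Apply
Lemma~\ref{lem:extract} to this whole network, with $\Gamma=20^\ell$ and error
$\delta/2$. This uses $O(\sqrt N(\ell+\log(1/\delta)))$ queries.

\emph{Lower bound.}
Let $m=\lfloor\sqrt{(N-2)/10}\rfloor\ge1$ and $n=10m$. On
$\mathbb C^D\otimes\mathbb C^3$, put $\chi=D^{-1/2}\sum_{i=1}^D\ket i\ket1$.
Consider the sequence that begins with $\proj\chi$, continues with $m$ blocks
of the form \eqref{eq:block}, and ends with $\proj\chi$, padded with
identities. On the $i$th copy of $\mathbb C^3$ the blocks use their own string
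$w^{(i)}\in\{0,1\}^m$. Writing $|w|$ for the number of ones in $w$, we have
\[
T=c\bar\mu\,\proj\chi,\qquad
\bar\mu=\frac1D\sum_i(-1)^{|w^{(i)}|},\qquad
c=\cos^{nm}(\pi/n)\ge1-\frac{\pi^2}{20}>\frac12 .
\]
So $V_\sigma\chi=\operatorname{sgn}(\bar\mu)\chi$ whenever $|\bar\mu|\ge2\sigma$.

Suppose that $K$ queries suffice for every $D$. The real part of the amplitude
from $\ket0\otimes\chi$ to itself is a polynomial of degree at most $K$ in the
bits. For $\mu\in[-1,1]$, draw the strings independently, giving $w$ the
probability $2^{-m}(1+\mu(-1)^{|w|})$. A nonempty product of distinct signs
$(-1)^{w_l}$ from one string has mean $\mu$ if it contains all $m$ signs, and
mean zero otherwise. The expectation of our polynomial is thus a polynomial
$p_D(\mu)$ of degree at most $K/m$, bounded by one on $[-1,1]$.

Let $p$ be a subsequential limit of $p_D$ as $D\to\infty$. By the law of large
numbers and continuity, $|p(\mu)-\operatorname{sgn}\mu|\le\delta$ for
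$2\sigma\le|\mu|\le1$. We may replace $p$ by its odd part. Then
$q(y)=1-p(\sqrt y)^2$ is a polynomial of degree at most $K/m$, with $q(0)=1$
and $0\le q\le2\delta$ on $[4\sigma^2,1]$. Chebyshev's bound on the growth of a
polynomial outside an interval gives
\[
1\le2\delta\Big(\frac{1+2\sigma}{1-2\sigma}\Big)^{K/m}
\le2\delta\,e^{5\sigma K/m}.
\]
Hence $K\ge m\log(1/(2\delta))/(5\sigma)$, which has the stated order.
\end{proof}

For fixed $\sigma$ and $\delta$, the two repairs of \citet{Wilde13} therefore
have the same cost in superposed queries, up to a constant factor. Both can be
carried out with order $\sqrt N$ of them.

\end{document}
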